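\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Least Asymptotic Gain of Genie-Aided Lattice Decoding with Isotropic Shaping Is One Nat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The genie-aided decoder of Xue and Kurkoski runs closest-point decoding with every scaling factor $\alpha\in\R$. We ask how much it is guaranteed to gain over one-shot decoding with $\alpha_{MMSE}$. The gain is the increase in the log density of the lattice at equal word error rate (WER). Shaping is assumed isotropic: dithered Gaussian shaping at any SNR, or spherical shaping with power $P\to\infty$. We give an exact formula for the WER. At any fixed WER, every $n$-dimensional lattice gains at least $1-O(\sqrt{\ln n/n})$ nats per block. The constant is optimal, because the gain of a Haar-random lattice tends to one nat in probability. For random lattices at a fixed volume-to-noise ratio $1<\mu<2$, the genie multiplies the WER by a factor tending to $\sqrt{2/\mu-1}$. A spherical decision region would gain only half a nat. Nevertheless, for random lattices at fixed WER, the error of the effective sphere estimate tends to only $\gamma-1/2\approx0.077$ nat, where $\gamma$ is Euler's constant.
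\end{abstract}

\section{Introduction}

Lattice codes reach the capacity of the additive white Gaussian noise (AWGN) channel with a receiver that multiplies the channel output by the minimum mean square error factor $\alpha_{MMSE}$ and then finds the closest lattice point \cite{erez}. This can be done with any sequence of lattices that is good for the unconstrained channel of \cite{poltyrev}, by using dithered Gaussian shaping \cite{campello}. The word error rate (WER) of closest-point decoding in finite dimension is studied in \cite{tarokh,ingber,ordentlich}.

Xue and Kurkoski \cite{xue1,xue2} let the receiver try every $\alpha\in\R$, with a genie that recognizes the correct output. They bounded the WER of this decoder from below using the covering sphere, and they estimated it using the effective sphere. In simulations with E8 and BW16, the decoder gained 0.5 dB and 0.4 dB and the estimate was accurate. They suggested that the accuracy is due to sphere-like Voronoi regions. A lower bound on the WER cannot guarantee any gain, and one might expect the gain to shrink as the lattice improves. This paper asks: \emph{what is the least that the genie can be worth, over all lattices?}

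The main result is that, for isotropic shaping and fixed WER, the answer as $n\to\infty$ is one nat per block. That is, the genie allows every lattice to be made denser by a factor of at least $e-o(1)$ (Theorem~\ref{th_all}), and for Haar-random lattices the factor tends to $e$ (Theorem~\ref{th_random}). Half of this nat is gained because the search removes one dimension of the noise. The other half is gained because the facets of a Voronoi region are tilted against the radial direction. We also find, for random lattices, the limiting ratio of the two WERs at volume-to-noise ratios between 1 and 2, and the limiting error of the effective sphere estimate at fixed WER (Corollary~\ref{co_effc}). The latter is small because two larger errors nearly cancel.

The proofs rest on an exact formula for the WER (Theorem~\ref{th_exact}), which is a weighted form of Cauchy's projection formula, and on the fact that the tilt is seldom much below $45^\circ$ (Theorem~\ref{th_tilt}). The closest geometric work is that of Novaga and Song \cite{novaga}. They show that the surface area of a lattice Voronoi region is at least $\sqrt2-O(n^{-1/2})$ times that of its effective sphere. They also study the facet met by a random ray, and Haar-random lattices. Their constant $\sqrt2=1/\cos45^\circ$ expresses the same geometry as Theorem~\ref{th_tilt} and Lemma~\ref{le_random}. Surface area does not determine the WER, however. The WER depends on the boundary at the radius of the noise, which may be far below the effective radius. We therefore prove an exponential bound that makes no reference to the volume of the lattice.

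Vectors are written in bold. The letters $c,C$ denote positive constants that may change between lines. In Section~\ref{sec_all} they, and the constants in $O(\cdot)$, are absolute. We write $x_+=\max(x,0)$, and $N$ denotes a standard normal variable.

\section{Preliminaries}

This section defines the tilt of a facet and the gain of the decoder, and lists the known results that are used.

\subsection{Lattices and Voronoi regions}

Let $\Lambda\subset\R^n$, $n\ge2$, be a full-rank lattice. Its closed Voronoi region at the origin is $\V$, with volume $V_n$. The packing radius $r_p$ is half the minimum distance, and the effective radius $r_e$ is the radius of a ball of volume $V_n$.

For a unit vector $\bt$, let $r=r(\bt)$ be the largest number with $r\bt\in\V$. For almost every $\bt$, the point $r\bt$ lies on exactly one facet, which bisects a lattice vector $\bv=\bv(\bt)$. The \emph{tilt} $\phi\in[0,\pi/2)$ is the angle between $\bt$ and $\bv$, so that
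\begin{equation}\label{eq_v}
\|\bv\|=2r\cos\phi .
\end{equation}
From now on $\bt$ is uniform on the unit sphere, and $r,\phi$ are random variables. In polar coordinates, the definition of $r_e$ reads
\begin{equation}\label{eq_vol}
\E\,(r/r_e)^n=1 .
\end{equation}

\subsection{Encoding/decoding scheme}

Let $\bz\sim\mathcal N(0,\sigma^2\mathbf I_n)$, and let $\bu$ be an independent uniform unit vector. The WERs of the one-shot decoder and the genie-aided decoder are
\begin{equation}\label{eq_model}
\begin{aligned}
P_1(\sigma)&=\Prob(\bz\notin\V),\\
P_g(\sigma)&=\Prob\big((\bz+\R\bu)\cap\V=\emptyset\big).
\end{aligned}
\end{equation}
These describe the channel $\by=\bx+\bw$, $\bw\sim\mathcal N(0,\sigma_w^2\mathbf I_n)$, with $\alpha_{MMSE}=P/(P+\sigma_w^2)$, in two cases that we call \emph{isotropic shaping}.

\emph{1) Dithered Gaussian shaping, any SNR.} A dither $\mathbf d\sim\mathcal N(0,P\mathbf I_n)$ is known at both ends. The codeword $\bx$ is drawn from $\Lambda+\mathbf d$ with probability proportional to $e^{-\|\bx\|^2/2P}$, and the receiver quantizes $\alpha\by$ to $\Lambda+\mathbf d$. Then $\bx\sim\mathcal N(0,P\mathbf I_n)$ \cite[Lemma 2]{campello}. Hence $\bz=\alpha_{MMSE}\by-\bx$ is Gaussian with $\sigma^2=\alpha_{MMSE}\sigma_w^2$ and is independent of $\by$. Since $\alpha\by-\bx=\bz+(\alpha-\alpha_{MMSE})\by$, the WERs averaged over the dither are exactly \eqref{eq_model}, with $\bu=\by/\|\by\|$.

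\emph{2) Spherical shaping, no dither, $P\to\infty$.} The codeword is uniform on the points of $\Lambda$ in a growing ball centered at $\mathbf 0$. The pair $(\alpha_{MMSE}\by-\bx,\ \by/\|\by\|)$ converges in law to $(\bz,\bu)$ with $\sigma=\sigma_w$. The events in \eqref{eq_model} have boundaries of probability zero, so the WERs converge to \eqref{eq_model}. This is the cylinder limit of \cite{xue1}, averaged over codewords.

Both WERs increase continuously and strictly from 0 to 1, as \eqref{eq_radial} below shows. For $0<\eps<1$, define $\sigma_1,\sigma_g$ by $P_1(\sigma_1)=P_g(\sigma_g)=\eps$. The \emph{gain}, in nats per block, is
\begin{equation*}
G(\Lambda,\eps)=n\ln(\sigma_g/\sigma_1)\ge0 .
\end{equation*}
On a fixed channel, the genie allows $\Lambda$ to be rescaled to $e^G$ times its density at the same WER. The volume-to-noise ratio (VNR) is $\mu=r_e^2/(n\sigma^2)$, so the gain in VNR is $8.686\,G/n$ dB.

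\subsection{Known bounds}

Let $F_m$ be the distribution function of $\chi_m$, the norm of a standard Gaussian vector in $\R^m$, and put
\begin{equation*}
q_m(t)=tF_m'(t)=\frac{t^me^{-t^2/2}}{2^{m/2-1}\Gamma(m/2)} .
\end{equation*}
With $\lambda=t^2/m$ and $x\in\R$, direct calculation and Stirling's formula give
\begin{align}
q_m(t)&\le\sqrt m\,(\lambda e^{1-\lambda})^{m/2}\le\sqrt m,\label{eq_qmax}\\
q_m(te^x)/q_m(t)&=e^{mx-t^2(e^{2x}-1)/2}\le e^{(m-t^2)x},\label{eq_qshift}\\
q_{n-1}(t)/q_n(t)&=(1+O(1/n))\sqrt n/t.\label{eq_qratio}
\end{align}
Also, $q_n(t)$ has order $\sqrt n$ when $t-\sqrt n$ is bounded. If $0\le\delta\le1$ and $|\lambda-1|\ge\delta$, then $\lambda e^{1-\lambda}\le e^{-\delta^2/4}$.

The sphere bound \cite{tarokh} states that $P_1(\sigma)\ge1-F_n(r_e/\sigma)$.

The S-inequality \cite{latala} compares a symmetric closed convex set $K$ with a symmetric slab $T$ of equal Gaussian measure. It states that $aK$ has at least the measure of $aT$ for all $a\ge1$. Apply it to $K=\V/\sigma_1$, for which $T$ has half-width $x$ with $\Prob(|N|>x)=\eps$. Differentiating at $a=1$ gives
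\begin{equation}\label{eq_slope}
S:=\E\,q_n(r/\sigma_1)\ge\sqrt{2/\pi}\,xe^{-x^2/2}\ge c\,\eps(1-\eps).
\end{equation}

A \emph{random lattice} is drawn from the Haar probability measure on lattices with given $V_n$. By Siegel's theorem \cite{siegel}, the mean number of its nonzero points in a Borel set $A$ is $\mathrm{vol}(A)/V_n$. By Schmidt's theorem \cite{schmidt} (see also \cite[Theorem 1.2]{klartag}), if $A\cap(-A)=\emptyset$ and $\mathrm{vol}(A)<cnV_n$, then
\begin{equation}\label{eq_schmidt}
\Prob(\Lambda\cap A=\emptyset)=e^{-\mathrm{vol}(A)/V_n}+O(e^{-cn}).
\end{equation}

\section{Lower bound on the gain}\label{sec_all}

This section expresses the WER through $r$ and $\phi$, bounds the tilt for every lattice, and combines the two.

\subsection{Exact error rate}

Let $\xi$ be one coordinate of a uniform unit vector in $\R^{n-1}$. For $t>0$ and $a\ge0$, define
\begin{align*}
k(t,b)&=\frac{1}{1+b^2}\,q_{n-1}\Big(\frac{t}{\sqrt{1+b^2}}\Big),\\
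I(t)&=\int_0^\infty b\,\Prob\Big(|N|>\frac{tb}{\sqrt{1+b^2}}\Big)k(t,b)\,db,\\
J(t,a)&=\int_0^\infty\E(a|\xi|-b)_+\,k(t,b)\,db,
\end{align*}
and let $\Delta(t,a)=I(t)+J(t,a)$. This function is nonnegative and increases with $a$.

\begin{theorem}\label{th_exact}
For every lattice of dimension $n\ge2$, the WERs \eqref{eq_model} satisfy $P_1(\sigma)=\E[1-F_n(r/\sigma)]$ and
\begin{equation*}
P_g(\sigma)=P_1(\sigma)-\E\,\Delta(r/\sigma,\tan\phi).
\end{equation*}
\end{theorem}

\begin{proof}
The component of $\bz$ orthogonal to $\bu$ is $\sigma\chi_{n-1}\bu'$, where $(\bu,\bu')$ is a uniform orthonormal pair independent of $\chi_{n-1}$. The line $\bz+\R\bu$ lies in the plane $\Pi$ spanned by this pair. It meets the polygon $\V\cap\Pi$ if and only if $\sigma\chi_{n-1}\le h$, where $h$ is the support function of the polygon at $\bu'$. Thus
\begin{equation}\label{eq_radial}
1-P_1=\E F_n(r/\sigma),\qquad 1-P_g=\E F_{n-1}(h/\sigma),
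\end{equation}
where the first identity follows from $\bz=\sigma\chi_n\bt$. Rescale so that $\sigma=1$, and write $F=F_{n-1}$, $q=q_{n-1}$.

Fix $\Pi$, so that $\bu'$ is uniform on its unit circle. Move a boundary point and an outer normal once around the polygon. The point moves along each edge, and the normal turns at each vertex. Let $(r,\omega)$ be the polar coordinates of the point, and let $\omega+\psi$ be the angle of the normal, with $|\psi|<\pi/2$. The support function at that normal is $r\cos\psi$. Along an edge $d\ln r=-\tan\psi\,d\omega$, and at a vertex both sides of this equation vanish. Hence $H=\int_0^\psi F(r\cos x)\,dx$ satisfies
\begin{equation*}
dH=F(r\cos\psi)\,d\psi-\tan\psi\Big(\int_0^\psi q(r\cos x)\,dx\Big)d\omega .
\end{equation*}
Since $\oint dH=0$, the integral $\oint F(r\cos\psi)\,d(\omega+\psi)$ equals
\begin{equation*}
\oint\Big[F(r\cos\psi)+\tan\psi\int_0^\psi q(r\cos x)\,dx\Big]d\omega .
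\end{equation*}
Use $F(r\cos\psi)=F(r)-\int_0^\psi q(r\cos x)\tan x\,dx$ and substitute $b=\tan x$. With $s=|\tan\psi|$, the bracket becomes
\begin{equation}\label{eq_bracket}
F(r)+\int_0^s(s-b)\,k(r,b)\,db .
\end{equation}

Now average over $\omega$ and $\Pi$. The direction $\bt$ of the point is uniform, and $\Pi$ is spanned by $\bt$ and a uniform unit vector $\bt'\perp\bt$. The normal of the edge is parallel to the projection of $\bv$ on $\Pi$. Therefore
\begin{equation}\label{eq_s}
s=|\langle\bv,\bt'\rangle|/\langle\bv,\bt\rangle ,
\end{equation}
and given $\bt$, this has the law of $|\xi|\tan\phi$. We obtain $1-P_g=\E[F_{n-1}(r)+J(r,\tan\phi)]$. Finally, $\chi_n^2$ has the law of $\chi_{n-1}^2+N^2$ with independent terms, so
\begin{align}
F_{n-1}(t)-F_n(t)&=\int_0^t\Prob(N^2>t^2-x^2)\,dF(x)\notag\\
&=I(t),\label{eq_I}
\end{align}
by the substitution $x=t/\sqrt{1+b^2}$.
\end{proof}

The term $I$ accounts for the removed noise dimension, and it is the only term for a spherical decision region. The term $J$ is due to the tilt. The next lemma shows that the two are asymptotically equal when $t^2/n\to1$ and $\phi\to45^\circ$.

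\begin{lemma}\label{le_kernel}
(a) If $1/n\le\delta\le1/4$, $|t^2/n-1|\le\delta$ and $a^2\ge1-2\delta$, then $\Delta(t,a)\ge(1-C\delta)q_n(t)/n$.

(b) If $n\to\infty$, $t^2/n\to\mu\in[1,2)$ and $a\to1$, then
\begin{equation*}
\frac{nI(t)}{q_{n-1}(t)}\to\frac1{1+\sqrt\mu},\qquad
\frac{nJ(t,a)}{q_{n-1}(t)}\to\frac1{1+\sqrt{2-\mu}} .
\end{equation*}
\end{lemma}

\begin{proof}
Both parts use the ratio
\begin{equation*}
\kappa=\frac{k(t,b)}{q_{n-1}(t)}=(1+b^2)^{-\frac{n+1}2}\exp\frac{t^2b^2}{2(1+b^2)} .
\end{equation*}

(a) We may take $a^2=1-2\delta$. For all $b$,
\begin{equation*}
\kappa\ge1+\ln\kappa\ge1-\delta nb^2-nb^4 .
\end{equation*}
In $I$, first replace the probability by the smaller $\Prob(|N|>tb)$. Integrating the polynomial then gives
\begin{align*}
\frac{I(t)}{q_{n-1}(t)}&\ge\frac1{2t^2}-\frac{3\delta n}{4t^4}-\frac{5n}{2t^6},\\
\frac{J(t,a)}{q_{n-1}(t)}&\ge\frac{a^2\,\E\xi^2}2-\frac{\delta n\,\E\xi^4}{12}-\frac{n\,\E\xi^6}{30}.
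\end{align*}
Here $\E\xi^2=1/(n-1)$, $\E\xi^4=O(n^{-2})$ and $\E\xi^6=O(n^{-3})$. Each right side is at least $(1-C\delta)/2n$, and \eqref{eq_qratio} gives the claim.

(b) Put $\rho=\mu-1$ and $b=x/\sqrt n$, so that $\kappa\to e^{\rho x^2/2}$. Since $\Prob(|N|>y)\le e^{-y^2/2}$, the integrand of $nI/q_{n-1}$ is at most $x(1+x^2/n)^{-n/2}\le x(1+x^2/4)^{-2}$ for $n\ge4$. For $J$, fix $\rho<\rho'<\rho''<1$ and let $n$ be large. The inequality $\ln(1+b^2)\ge b^2/(1+b^2)$ gives $\kappa\le e^{\rho'x^2/2}$. The spherical cap bound $\Prob(|\xi|>y)\le2e^{-(n-1)y^2/2}$ gives $\E(a\sqrt n|\xi|-x)_+\le Ce^{-\rho''x^2/2}$. So dominated convergence applies to both integrals.

If $\rho=0$, both limits are $\E N^2/2=1/2$. If $\rho>0$, the first is
\begin{equation*}
\E\int_0^{|N|/\sqrt\mu}xe^{\rho x^2/2}dx=\frac{\E e^{\rho N^2/2\mu}-1}\rho=\frac{\sqrt\mu-1}\rho .
\end{equation*}
By Gaussian integration by parts, the second is
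\begin{align*}
\E\int_0^{N}(N-x)e^{\rho x^2/2}dx&=\E e^{\rho N^2/2}-\frac{\E e^{\rho N^2/2}-1}\rho\\
&=\frac{1-\sqrt{1-\rho}}\rho .
\end{align*}
These are the stated values.
\end{proof}

\subsection{Tilt of the Voronoi facets}

A general polytope can have small tilt in every direction. A Voronoi region cannot, because its translates tile space.

\begin{theorem}\label{th_tilt}
For every lattice of dimension $n\ge2$ and every $0<\delta\le1$,
\begin{equation*}
\Prob(\cos2\phi\ge\delta)\le Cn^3e^{-n\delta^2/16}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $g_a$ be the density of $\mathcal N(0,a\mathbf I_n)$ and let $\lambda=1+\delta$. Consider the $\Lambda$-periodic function
\begin{equation*}
\Phi(\by)=\sum_{\substack{\bx,\bx'\in\Lambda\\ \|\bx-\bx'\|^2\ge2\lambda n}}g_1(\by-\bx)\,g_1(\by-\bx').
\end{equation*}
We first show that, for every lattice,
\begin{equation}\label{eq_key}
\int_\V\sqrt{\Phi(\by)}\,d\by\le(\lambda e^{1-\lambda})^{n/4}\le e^{-n\delta^2/16}.
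\end{equation}
The parallelogram law gives
\begin{equation*}
g_a(\by-\bx)g_a(\by-\bx')=g_{2a}(\bx-\bx')\,g_{a/2}\big(\by-\tfrac{\bx+\bx'}2\big).
\end{equation*}
Apply this with $a=1$, convolve with $g=g_{\delta/2}$, and apply it again with $a=\lambda$. A term of $\Phi$ becomes $g_\lambda(\by-\bx)g_\lambda(\by-\bx')$ multiplied by
\begin{equation*}
\frac{g_2(\bx-\bx')}{g_{2\lambda}(\bx-\bx')}=\lambda^{n/2}e^{-\frac{\lambda-1}{4\lambda}\|\bx-\bx'\|^2}\le(\lambda e^{1-\lambda})^{n/2}.
\end{equation*}
Extending the sum to all pairs and using Jensen's inequality,
\begin{equation*}
\sqrt\Phi*g\le\sqrt{\Phi*g}\le(\lambda e^{1-\lambda})^{n/4}\sum_{\bx\in\Lambda}g_\lambda(\,\cdot-\bx).
\end{equation*}
The last sum has integral 1 over $\V$. Convolution with $g$ preserves the integral of a periodic function over $\V$. This proves \eqref{eq_key}.

For $R>0$, let $A_R$ be the set of directions with $\cos2\phi\ge\delta$ and $R\le r\le Re^{1/n}$. To bound its probability, rescale the lattice so that $R=\sqrt n$. Take $\bt\in A_R$ and $\by=t\bt$ with $\sqrt n\,e^{-1/n}\le t\le\sqrt n$. Then $\by\in\V$. By \eqref{eq_v}, $\|\bv\|^2=2r^2(1+\cos2\phi)\ge2\lambda n$, and
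\begin{equation*}
\|\by-\bv\|^2-\|\by\|^2=\|\bv\|^2(1-t/r)\le8r^2/n\le8e .
\end{equation*}
The term $(\mathbf 0,\bv)$ alone gives $\sqrt{\Phi(\by)}\ge c\,g_1(\by)$. The variable $\chi_n$ falls in the stated range of $t$ with probability at least $c/\sqrt n$. Hence \eqref{eq_key} gives
\begin{equation*}
\Prob(A_R)\le C\sqrt n\,e^{-n\delta^2/16}.
\end{equation*}

We always have $r\ge r_p$, and $n^2$ intervals $[R,Re^{1/n}]$ cover $[r_p,r_pe^n]$. Since $\V$ lies in a slab of half-width $r_p$, the event $r>r_pe^n$ forces the component of $\bt$ normal to the slab to be below $e^{-n}$ in absolute value. This has probability at most $C\sqrt n\,e^{-n}$. Adding the bounds proves the theorem.
\end{proof}

As a check, Theorem~\ref{th_tilt} and \eqref{eq_vol} give a direction with $r_p\le r\cos\phi\le(1+o(1))r_e/\sqrt2$. This recovers the exponent of Blichfeldt's packing bound \cite{blichfeldt}.

\subsection{Gain of an arbitrary lattice}

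\begin{theorem}\label{th_all}
There is an absolute constant $C$ such that, with isotropic shaping, every lattice of dimension $n\ge2$ and every $0<\eps<1$ satisfy
\begin{equation*}
G(\Lambda,\eps)\ge1-C\sqrt{\frac1n\ln\frac n{\eps(1-\eps)}} .
\end{equation*}
\end{theorem}

\begin{proof}
Let $L=\ln\frac n{\eps(1-\eps)}$ and $\delta=8\sqrt{L/n}$. Since $G\ge0$, we may assume that $\delta$ is below a small absolute constant. Then $n$ is large, and $\delta\ge8/\sqrt n$. Let $W$ be the set of directions with
\begin{equation*}
|r^2/(n\sigma_1^2)-1|\le\delta\quad\text{and}\quad\cos2\phi<\delta .
\end{equation*}
Consider $\sigma=\sigma_1e^{x/n}$ with $0\le x\le2$.

Outside $W$, either $|r^2/(n\sigma^2)-1|\ge\delta/2$ or $\cos2\phi\ge\delta$. By \eqref{eq_qmax}, Theorem~\ref{th_tilt} and \eqref{eq_slope},
\begin{equation*}
\E[q_n(r/\sigma)1_{W^c}]\le\sqrt n\,e^{-2L}+Cn^{7/2}e^{-4L}=O(\delta S).
\end{equation*}
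On $W$, the equality in \eqref{eq_qshift} gives $q_n(r/\sigma)=(1+O(\delta))q_n(r/\sigma_1)$. Thus $\E q_n(r/\sigma)$ and $\E[q_n(r/\sigma)1_W]$ both equal $(1+O(\delta))S$. The former is $dP_1/d\ln\sigma$, so
\begin{equation}\label{eq_P1}
P_1(\sigma)=\eps+(x+O(\delta))S/n .
\end{equation}

On $W$ we also have $\tan^2\phi\ge\frac{1-\delta}{1+\delta}\ge1-2\delta$ and $|r^2/(n\sigma^2)-1|\le2\delta$. Apply Lemma~\ref{le_kernel}(a) on $W$, with $2\delta$ in place of $\delta$, and use $\Delta\ge0$ elsewhere. Theorem~\ref{th_exact} gives
\begin{equation}\label{eq_diff}
P_1(\sigma)-P_g(\sigma)\ge(1-C\delta)S/n .
\end{equation}
By \eqref{eq_P1} and \eqref{eq_diff}, $P_g(\sigma)\le\eps$ at $x=1-C\delta$ for a large enough $C$. Hence $G\ge1-C\delta$.
\end{proof}

The bound tends to 1 whenever $\eps(1-\eps)=e^{-o(n)}$. Some restriction on $\eps$ is necessary. For a fixed lattice, both $r$ and $h$ in \eqref{eq_radial} have essential infimum $r_p$, so $G\to0$ as $\eps\to0$. Averaging over $\bu$ is also necessary: if $\Lambda=\mathbb Z^{n-1}\times a\mathbb Z$ and $\bu$ is fixed along the last axis, the gain vanishes as $a\to\infty$.

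No upper bound on $G$ holds for all lattices. In the same example with uniform $\bu$ and $a\to0$, we have $\sigma_1\to0$. But $\sigma_g$ stays bounded below, because the line only needs to meet $[-\frac12,\frac12]^{n-1}\times\{0\}$.

\section{Asymptotic analysis of random lattices}

This section shows that the constant in Theorem~\ref{th_all} is attained, and evaluates the effective sphere estimate. Constants may now depend on the fixed parameters $\eps$, $\mu$ and $p$.

\subsection{Exact gain}

\begin{theorem}\label{th_random}
Let $\Lambda$ be a random lattice with isotropic shaping. As $n\to\infty$, the following limits hold in probability.

(a) For fixed $0<\eps<1$, $G(\Lambda,\eps)\to1$.

(b) For fixed VNR $1<\mu<2$, $P_g/P_1\to\sqrt{2/\mu-1}$.
\end{theorem}

Together with Theorem~\ref{th_all}, part (a) gives, for each $0<\eps<1$,
\begin{equation*}
\lim_{n\to\infty}\ \inf_{\Lambda\subset\R^n}G(\Lambda,\eps)=1 .
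\end{equation*}

The proof needs control of atypical directions. Let $B$ be the set of $\bt$ for which $|\ln(r/r_e)|$ or $|\tan^2\phi-1|$ exceeds $n^{-1/3}$. With $s$ as in \eqref{eq_s} and a fixed $0<p<1$, put
\begin{equation*}
d=\frac r{\sqrt{1+s^2}},\quad X=\max\{1,(r_e/d)^n\},\quad Y=\frac r{r_e}X^p .
\end{equation*}
For $n\ge1/p$, these definitions give
\begin{equation}\label{eq_Y}
Y\ge\sqrt{1+s^2}\,X^{p-1/n}\ge1 .
\end{equation}

\begin{lemma}\label{le_random}
With probability tending to 1, a random lattice satisfies $\E[Y1_B\mid\Lambda]\le n^{-5}$.
\end{lemma}

\begin{proof}
Here probabilities are taken over $\Lambda$, $\bt$ and $\bt'$. If $r\le R$, then $\bv$ lies in the closed ball of radius $R$ centered at $R\bt$. Siegel's theorem and \eqref{eq_vol} give
\begin{equation}\label{eq_tails}
\Prob(r\le R)\le\frac{R^n}{r_e^n},\qquad\Prob(r>R)\le\frac{r_e^n}{R^n}.
\end{equation}

The direction of a uniform point of this ball has density proportional to the $n$th power of the cosine of its angle with $\bt$. The squared tangent of that angle therefore has the law of $\chi_{n-1}^2/\chi_{n+1}^2$, with independent terms. By the Chernoff bound, it differs from 1 by more than $n^{-1/3}$ with probability $\eta\le Ce^{-cn^{1/3}}$. Apply Siegel's theorem to the corresponding part of the ball:
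\begin{equation*}
\Prob(|\tan^2\phi-1|>n^{-1/3})\le\eta(R/r_e)^n+(r_e/R)^n .
\end{equation*}
Choosing $(r_e/R)^n=\sqrt\eta$ and using \eqref{eq_tails}, we get $\Prob(B)\le Ce^{-cn^{1/3}}$.

Let $\pi_\Pi$ be the orthogonal projection on the plane of $\bt,\bt'$. By \eqref{eq_v} and \eqref{eq_s}, $d=\|\bv\|^2/(2\|\pi_\Pi\bv\|)$. So $d\le R$ implies that $\bv$ lies in $\{\bw:\|\bw\|^2\le2R\|\pi_\Pi\bw\|\}$. Compare this set with the ball $\{\bw:\|\bw\|^2\le2R\langle\bw,\bt\rangle\}$ in polar coordinates. For a uniform unit vector $\mathbf f$, the ratio of their volumes is
\begin{equation*}
\frac{\E\|\pi_\Pi\mathbf f\|^n}{\E\langle\mathbf f,\bt\rangle_+^n}=\frac{2\pi}{\int_{-\pi/2}^{\pi/2}\cos^nx\,dx}\le C\sqrt n .
\end{equation*}
Siegel's theorem gives $\Prob(X>x)\le C\sqrt n/x$ for $x\ge1$, and so $\E X^{\sqrt p}\le C\sqrt n$. By H\"older's inequality and \eqref{eq_vol}, for large $n$,
\begin{equation*}
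\E[Y1_B]\le(\E X^{\sqrt p})^{\sqrt p}\,\Prob(B)^{1-\sqrt p-1/n}=o(n^{-5}).
\end{equation*}
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_random}]
It suffices to prove the limits along any sequence of lattices that satisfy the inequality of Lemma~\ref{le_random}. Expectations are now over directions only.

(a) Take $p=1/2$. By \eqref{eq_Y}, $\Prob(B)\le n^{-5}$. Outside $B$, we have $r/r_e\to1$ and $\tan\phi\to1$ uniformly. Since $P_1(\sigma_1)=\eps$ and $\chi_n^2/n\to1$ in probability, it follows that $r_e^2/(n\sigma_1^2)\to1$.

Let $\sigma=\sigma_1e^{x/n}$ with $0\le x\le2$. We have $I\le1$ by \eqref{eq_I}. By \eqref{eq_qmax}, $q_n\le\sqrt n$ and the integral in \eqref{eq_bracket} is at most $2\sqrt n\,s$. So \eqref{eq_Y} shows that $B$ contributes $O(n^{-4})$ to both $\E q_n(r/\sigma)$ and $\E\Delta$. This is $o(S/n)$ by \eqref{eq_slope}.

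Outside $B$, Lemma~\ref{le_kernel}(b) with $\mu=1$, \eqref{eq_qshift} and \eqref{eq_qratio} show that $n\Delta(r/\sigma,\tan\phi)$ and $q_n(r/\sigma)$ both equal $(1+o(1))q_n(r/\sigma_1)$, uniformly. Integrating $dP_1/d\ln\sigma$ and applying Theorem~\ref{th_exact},
\begin{equation*}
P_g(\sigma)=\eps+(x-1+o(1))S/n .
\end{equation*}
Since $P_g$ is increasing, $G\to1$.

(b) Let $\rho=\mu-1$ and $t_e=r_e/\sigma=\sqrt{\mu n}$, and take $\rho<p<1$. We have $1-F_n(t)=\int_0^\infty q_n(te^x)\,dx$. So \eqref{eq_qshift} and dominated convergence give
\begin{equation}\label{eq_mills}
1-F_n(t)=(1+o(1))\frac{q_n(t)}{\rho n}\quad\text{if }t^2/n\to\mu .
\end{equation}
In particular, the sphere bound gives $P_1\ge c\,q_n(t_e)/n$.

The inequality in \eqref{eq_qshift}, applied at $t_e$, shows that for every direction and all $0\le b\le s$,
\begin{align*}
I(r/\sigma)\le1-F_n(r/\sigma)&\le q_n(t_e)X^\rho/(\rho n),\\
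(1+b^2)\,k(r/\sigma,b)&\le q_{n-1}(t_e)X^{\rho+1/n}.
\end{align*}
Once $p\ge\rho+2/n$, it follows from \eqref{eq_Y} that $B$ contributes at most $Cq_n(t_e)\E[Y1_B]=o(P_1)$ to both $P_1$ and $\E\Delta$.

Outside $B$, Lemma~\ref{le_kernel}(b), \eqref{eq_qratio} and \eqref{eq_mills} give, uniformly,
\begin{align*}
\frac{\Delta(r/\sigma,\tan\phi)}{1-F_n(r/\sigma)}&\to\frac\rho{\sqrt\mu}\Big(\frac1{1+\sqrt\mu}+\frac1{1+\sqrt{2-\mu}}\Big)\\
&=1-\sqrt{2/\mu-1}.
\end{align*}
The claim follows from Theorem~\ref{th_exact}.
\end{proof}

\subsection{Accuracy of the effective sphere estimate}

Replacing $\V$ by the effective sphere in \eqref{eq_model} gives the estimate $1-F_{n-1}(r_e/\sigma)$ for $P_g$. This is the closed form found in \cite{xue1} for $P\to\infty$. Let $\sigma_e$ be the noise level at which the estimate equals $\eps$.

\begin{corollary}\label{co_effc}
For a random lattice with isotropic shaping and fixed $0<\eps<1$, $n\ln(\sigma_e/\sigma_g)\to\gamma-\frac12$ in probability as $n\to\infty$, where $\gamma=0.5772\ldots$ is Euler's constant.
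\end{corollary}

\begin{proof}
Let $U=n\ln(r/r_e)$ and $M=\E[U\mid\Lambda]$. By \eqref{eq_tails}, $\Prob(|U|>x)\le2e^{-x}$. Let $U_1,U_2$ be the values of $U$ in independent directions $\bt_1,\bt_2$.

The event $\{U_1>x_1,U_2>x_2\}$ says that two closed balls $K_1,K_2$ contain no nonzero lattice point. Here $K_i$ has volume $e^{x_i}V_n$, its center is on the ray through $\bt_i$, and its boundary passes through $\mathbf 0$. With probability tending to 1, $|\langle\bt_1,\bt_2\rangle|\le1/2$. Then each set $K_1\cap(\pm K_2)$ fits in a ball of radius $(\sqrt3/2+o(1))r_e$, so it has volume $o(V_n)$. Put $K=K_1\cup K_2$. Apply \eqref{eq_schmidt} to $K\setminus(-K)$ and Siegel's theorem to $K\cap(-K)$. The probability of the event tends to $\exp(-e^{x_1}-e^{x_2})$.

Thus $e^{U_1},e^{U_2}$ converge in law to independent unit exponential variables, whose logarithms have mean $-\gamma$. By the tail bound, $\E M\to-\gamma$ and $\E M^2=\E U_1U_2\to\gamma^2$. So $M\to-\gamma$ in probability.

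Define $t_m$ by $F_m(t_m)=1-\eps$, so that $t_m=\sqrt m+O(1)$ and $\sigma_e=r_e/t_{n-1}$. The second derivative of $F_n(t)$ with respect to $\ln t$ is $(n-t^2)q_n(t)$, which is $O(n)$ uniformly by \eqref{eq_qmax}. Taylor expansion of \eqref{eq_radial} around $U=M$ gives
\begin{equation*}
F_n(t_n)=F_n(r_ee^{M/n}/\sigma_1)+O(\E[U^2\mid\Lambda]/n).
\end{equation*}
The variable $\E[U^2\mid\Lambda]$ has bounded mean, and $q_n$ has order $\sqrt n$ near $t_n$. Hence $n\ln(r_e/(\sigma_1t_n))+M\to0$ in probability.

By \eqref{eq_I} and Lemma~\ref{le_kernel}(b),
\begin{equation*}
F_n(t_n)-F_n(t_{n-1})=I(t_{n-1})=(1+o(1))\frac{q_n(t_{n-1})}{2n},
\end{equation*}
so $n\ln(t_n/t_{n-1})\to1/2$. Adding the two limits, $n\ln(\sigma_e/\sigma_1)\to\gamma+1/2$. Now subtract Theorem~\ref{th_random}(a).
\end{proof}

The proof shows that a spherical decision region gains $n\ln(t_n/t_{n-1})\to1/2$ nat. By Theorem~\ref{th_all}, no high-dimensional Voronoi region is sphere-like in this respect. For a random lattice, the effective sphere overstates one-shot performance by $\gamma$ nats and understates the gain by $1/2$ nat, and these errors almost cancel.

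\section{Numerical Evaluation}

The values in this section come from the limiting formulas; no simulation is reported. One nat per block is 0.068 dB of VNR at $n=128$ and 0.034 dB at $n=256$. At $n=128$, the error in Corollary~\ref{co_effc} corresponds to 0.005 dB. Table~\ref{tab_ratio} evaluates Theorem~\ref{th_random}(b).

\begin{table}[t]
\centering
\caption{Limiting WER ratio for random lattices.}
\label{tab_ratio}
\begin{tabular}{c|cccc}
\hline
VNR $\mu$ (dB) & 0.5 & 1.0 & 2.0 & 2.5\\
$\lim P_g/P_1$ & 0.885 & 0.767 & 0.512 & 0.353\\
\hline
\end{tabular}
\end{table}

The gains reported in \cite{xue1} for E8 and BW16 are roughly 0.5 and 0.7 nat. They were measured with hypercube shaping, at values of $n$ and $\eps$ for which the error term of Theorem~\ref{th_all} is not small. Our asymptotic results do not cover them.

If the genie is realized by $\ell$ check bits, the log density of messages drops by $\ell\ln2$ nats. For high-dimensional random lattices, two check bits therefore already cost more than the whole gain at fixed WER. This comparison assumes closest-point decoding, so it does not apply to the suboptimal polar lattice decoder of \cite{xue1}.

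\section{Conclusion}

With isotropic shaping, the WER of genie-aided lattice decoding is determined by the joint law of the distance to the Voronoi boundary and the tilt of the facet there. At fixed WER and as $n\to\infty$, every lattice gains at least $1-o(1)$ nats per block, and random lattices attain this value. For random lattices, the accuracy of the effective sphere estimate comes from the closeness of Euler's constant to $1/2$. The least gain under hypercube shaping, and the gain from a fixed number of scaling factors, remain to be determined.

\end{document}
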